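\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\am}{\alpha_{\max}}
\newcommand{\ab}{\bar{\alpha}}

\title{Sharp Sample-size Conditions for Distributed Stochastic Optimization with Fixed Step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
This paper studies how many gradient samples are needed for almost sure convergence of stochastic gradient tracking with fixed, uncoordinated step-sizes over i.i.d.\ random networks. For smooth convex costs, Lei, Yi, Chen and Hong obtained consensus and convergence to the optimal value when the sample sizes satisfy $\sum_k 1/N(k)<\infty$, which forces superlinear growth. We show that if the gradient noise has tails of order $p>1$, then $\sum_k N(k)^{1-p}<\infty$ is sufficient, and that this condition is necessary for the class of such noises. Sublinear growth is therefore enough when $p>2$, and infinite variance is allowed when $p\le 2$. The solution set may be unbounded and the sample sizes need not be monotone. The admissible step-sizes are explicit, and for a common step-size their dependence on $p$ is asymptotically exact. For sub-Gaussian noise and a fixed graph, the sharp condition on nondecreasing sample sizes is $N(k)/\ln k\to\infty$. Finally, under the original sampling condition we prove convergence of all iterates to one optimal solution, and we give a last-iterate rate.
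\end{abstract}

\section{Introduction}

In distributed optimization, agents that talk only to their neighbors minimize the average of their private costs. Distributed subgradient methods \cite{NO09} and their stochastic versions \cite{RNV10} need vanishing step-sizes to reach an exact solution. Gradient tracking \cite{XZSX15,NOS17,QL18} works with fixed step-sizes, even if these differ across agents \cite{XZSX15,NOSU17}. When gradients are sampled, however, a fixed step-size and a fixed batch lead only to a neighborhood of the solution \cite{PN21}.

Lei, Yi, Chen and Hong \cite{LYCH} restored exact convergence by averaging $N(k)$ sampled gradients at time $k$. Their main theorem \cite[Theorem 1]{LYCH} concerns convex costs, noise of bounded variance and i.i.d.\ random graphs. It states that, for suitable small step-sizes, the agents almost surely reach consensus and the optimal value provided that
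\begin{equation}\label{old}
\sum_{k=0}^\infty \frac1{N(k)}<\infty .
\end{equation}
Later work on stochastic gradient tracking includes adaptive sample sizes for strongly convex costs \cite{BBW26}, ergodic bounds in expectation for convex costs over time-varying graphs \cite{Alg26}, high-probability bounds \cite{ACS26}, and normalized updates for heavy-tailed noise \cite{YJK25}. To our knowledge, \eqref{old} has remained the weakest known condition for almost sure convergence of this method on merely convex problems.

For centralized recursions with an isolated stable solution, more is known about the required sampling. Dupuis and Simha \cite{DS91} used large deviations to treat fixed gains with superlogarithmic sample sizes. Pasupathy et al.\ \cite{PGGH18} related sampling rates to consistency and efficiency, and G{\l}owacki et al.\ \cite{GKS26} obtained moment bounds for growing batches with infinite variance. In such settings a restoring force makes the recursion forget old errors. A merely convex cost provides no such force. Once \eqref{old} fails, the accumulated variance is infinite and the iterates can be unbounded (Remark~\ref{rem-walk}), so the usual supermartingale argument is unavailable. A separate line of work bounds the last iterate of centralized stochastic gradient methods on convex problems \cite{LZ24,OPW26,CR26}, mostly with vanishing or horizon-dependent step-sizes.

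This paper finds the exact sampling requirement for the algorithm of \cite{LYCH}, without modifying the algorithm. The results are as follows.
\begin{itemize}
\item If the noise has tails of order $p>1$, the conclusion of \cite[Theorem 1]{LYCH} holds whenever $\sum_k N(k)^{1-p}<\infty$. If this series diverges, symmetric additive noise with such tails destroys consensus for every choice of costs, graphs and step-sizes (Theorem~\ref{thm-main}). Condition \eqref{old} is the case $p=2$.
\item The step-sizes may be chosen independently below an explicit bound that involves neither their spread nor the number of agents (Corollary~\ref{cor}). The bound decreases like $p^{-2}$, and on random graphs this is unavoidable (Proposition~\ref{prop}).
\item For sub-Gaussian noise and a fixed graph, $N(k)/\ln k\to\infty$ is sufficient, and it is necessary among nondecreasing sample sizes (Theorem~\ref{thm-log}).
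\item With bounded variance we bound the expected error of the last iterate for arbitrary sample sizes. Under \eqref{old}, all iterates converge almost surely to the same optimal solution (Theorem~\ref{thm-var}).
\end{itemize}

The proofs rest on two constructions. First, we show that gradient tracking with uncoordinated step-sizes is an inexact mirror descent. The mirror map is built from the local costs by solving a Poisson equation for the mean network; corrections by Poisson equations are a familiar device in stochastic approximation \cite{BMP90}. Second, we follow a Bregman--Moreau envelope of the cost whose parameter is proportional to the remaining time. The Euclidean version of this potential was used for centralized methods by Condat and Richt\'arik \cite{CR26}, who credit a related observation to Grimmer and Shen. Here we couple it to the network errors and control its higher moments, so that the resulting bounds can be summed over all horizons.

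Section II states the problem and the algorithm. Section III gives the sample-size conditions, Section IV treats rates and convergence of the iterates, and Section V concludes. Proofs are collected in the appendices.

\emph{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $J=\mathbf 1\mathbf 1^T/n$. For $x=(x_1,\dots,x_n)\in(\R^d)^n$, let
\[
\|x\|^2=\frac1n\sum_{i=1}^n|x_i|^2,\qquad \bar x=\frac1n\sum_{i=1}^n x_i,\qquad \tilde x=(x_1-\bar x,\dots,x_n-\bar x).
\]
For an $n\times n$ matrix $A$, $Ax$ means $(A\otimes I_d)x$. For $\pi\in\R^n$, let $\langle\pi,x\rangle=\frac1n\sum_i\pi_ix_i\in\R^d$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the problem data and on fixed exponents, but never on the current state, the realized noise, the time or the horizon.

\section{Problem Statement and Distributed Algorithm}

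\subsection{Problem formulation}

There are $n\ge2$ agents. Agent $i$ has the cost $f_i(x)=\E[h_i(x,\xi_i)]$, and the common goal is
\begin{equation}
\min_{x\in\R^d}F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x).
\end{equation}
Communication at time $k$ is described by a matrix $A(k)=[a_{ij}(k)]$, where $a_{ij}(k)>0$ only if $i=j$ or agent $i$ hears agent $j$.

\begin{assumption}\label{as-graph}
The matrices $A(k)$ are i.i.d., nonnegative and doubly stochastic, and
$\rho\triangleq\|\E[A(k)^TA(k)]-J\|_2^{1/2}<1$.
\end{assumption}

\begin{remark}
The number $\rho$ is the parameter $\rho_1$ of \cite{LYCH}, whose analysis uses connectivity only through $\rho_1<1$. This inequality holds if the mean graph is strongly connected and the self-weights are positive, because $\E[A(k)^TA(k)]$ is then irreducible, doubly stochastic and positive semidefinite. Every individual graph may be disconnected. \hfill$\Box$
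\end{remark}

\begin{assumption}\label{as-cost}
Each $f_i$ is convex with an $L$-Lipschitz gradient. The set $X^*$ of minimizers of $F$ is nonempty, and $F^*$ denotes the minimum.
\end{assumption}

\begin{assumption}\label{as-noise}
The error $\varepsilon_i(x,\xi_i)\triangleq\nabla_xh_i(x,\xi_i)-\nabla f_i(x)$ has mean zero for all $i$ and $x$. All samples drawn by the agents are independent of each other and of $\{A(k)\}$.
\end{assumption}

Each theorem below uses one of the following conditions, required for all $i$ and $x$ with some $\nu>0$:
\begin{align}
&\Pb(|\varepsilon_i(x,\xi_i)|>t)\le(\nu/t)^p\quad\text{for all }t>0,\label{tail}\\
&\E[|\varepsilon_i(x,\xi_i)|^2]\le\nu^2,\label{var}\\
&\E[\exp(|\varepsilon_i(x,\xi_i)|^2/\nu^2)]\le2.\label{subg}
\end{align}
A bounded $p$th moment implies \eqref{tail}. In particular \eqref{var}, which is the hypothesis of \cite{LYCH}, implies \eqref{tail} with $p=2$.

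\subsection{Distributed algorithm with variable sample-sizes}

Fix positive integers $N(k)$ and step-sizes $\alpha_i>0$. At time $k$, agent $i$ draws samples $\xi_i^1(k),\dots,\xi_i^{N(k)}(k)$ and forms
\[
G_i(k)=\frac1{N(k)}\sum_{\ell=1}^{N(k)}\nabla_xh_i(x_i(k),\xi_i^\ell(k)).
\]
Starting from a deterministic $x_i(0)$ and $y_i(0)=G_i(0)$, Algorithm 1 of \cite{LYCH} is
\begin{equation}\label{alg}
\begin{aligned}
x_i(k+1)&=\sum_{j}a_{ij}(k)x_j(k)-\alpha_iy_i(k),\\
y_i(k+1)&=\sum_{j}a_{ij}(k)y_j(k)+G_i(k+1)-G_i(k).
\end{aligned}
\end{equation}
We ask when the conclusion of \cite[Theorem 1]{LYCH} holds, namely
\begin{equation}\label{goal}
\lim_{k\to\infty}\|\tilde x(k)\|=0\quad\text{and}\quad\lim_{k\to\infty}F(\bar x(k))=F^*\qquad\text{a.s.}
\end{equation}

\section{Almost Sure Convergence for Convex Functions}\label{sec-as}

Let $D=\mathrm{diag}(\alpha_1,\dots,\alpha_n)$, $\am=\max_i\alpha_i$, $\ab=\frac1n\sum_i\alpha_i$, and
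\[
\beta=\am L,\qquad \chi=\Big(\frac{\sum_i(\alpha_i-\ab)^2}{n\,\am\ab}\Big)^{1/2}.
\]
Since $\frac1n\sum_i\alpha_i^2\le\am\ab$, we always have $\chi<1$. For a common step-size, $\chi=0$. Given $r\ge1$, our step-size condition is
\begin{equation}\label{step}
(1+\chi)\sqrt{2\beta}+7\beta<1-\rho^{1/r}.
\end{equation}

\subsection{Preliminary lemmas}

Write $\nabla f(x)=(\nabla f_1(x_1),\dots,\nabla f_n(x_n))$, $w(k)=G(k)-\nabla f(x(k))$ and $s(k)=y(k)-w(k)$. Let $\F_k$ be generated by the samples and matrices at times before $k$. Then $x(k)$ and $s(k)$ are $\F_k$-measurable, and one step of \eqref{alg} reads
\begin{equation}\label{one}
x^+=Ax-D(s+w),\qquad s^+=As+(A-I)w+\nabla f(x^+)-\nabla f(x).
\end{equation}
We call $(x,s)$ a \emph{state} if $\bar s=\frac1n\sum_i\nabla f_i(x_i)$. This identity holds at time $0$ and is preserved by \eqref{one}.

In the next three lemmas, the state $(x,s)$ and the vector $w$ are arbitrary and deterministic, and only $A$ is random. We write $[Z]_r=(\E_A|Z|^r)^{1/r}$. For a function $V$ of the state, $V^+$ and $V(k)$ denote its values at $(x^+,s^+)$ and at $(x(k),s(k))$. Define $e,g,R\ge0$ by
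\[
e^2=2L\|\tilde x\|^2+\am\|\tilde s\|^2,\qquad g^2=\ab|\bar s|^2,\qquad R=e^2+g^2 .
\]

\begin{lemma}\label{lem-V}
Let Assumptions \ref{as-graph} and \ref{as-cost} hold, and let \eqref{step} hold for some $r\ge1$. There are $\kappa,c_0>0$ such that $V\triangleq F(\bar x)-F^*+\kappa e^2$ satisfies
\begin{equation}\label{Vrec}
[V^+]_r\le V-c_0R+C\|w\|^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app-V}. \end{IEEEproof}

With unequal step-sizes, the update of $\bar x$ contains the term $\frac1n\sum_i(\alpha_i-\ab)y_i$, which is of first order in the disagreement. We remove it by a change of variables. Let $\bar A=\E[A(k)]$. Jensen's inequality gives $\|\bar A-J\|_2\le\rho$, so there is a unique $\pi\in\R^n$ with
\begin{equation}\label{poisson}
\mathbf 1^T\pi=0,\qquad(I-\bar A^T)\pi=(\alpha_1-\ab,\dots,\alpha_n-\ab)^T .
\end{equation}
Define
\[
\phi(z)=\frac{|z|^2}2+\frac1n\sum_i\pi_if_i(z),\qquad
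\zeta=\bar x+\langle\pi,\nabla f(x)-s\rangle,\qquad
B(z,\zeta)=\phi(z)+\phi^*(\zeta)-z^T\zeta,
\]
where $\phi^*$ is the convex conjugate of $\phi$.

\begin{lemma}\label{lem-B}
Under the hypotheses of Lemma \ref{lem-V}, $\phi$ is $\frac12$-strongly convex with a $2$-Lipschitz gradient. The point $v\triangleq\nabla\phi^*(\zeta)$ satisfies
\begin{equation}\label{Bbd}
|v-\bar x|\le Ce,\qquad\tfrac14|z-v|^2\le B(z,\zeta)\le|z-v|^2\quad\text{for all }z\in\R^d.
\end{equation}
Moreover, there is $C_1>0$ such that, for all $z\in\R^d$,
\begin{equation}\label{Brec}
[B(z,\zeta^+)]_r\le B(z,\zeta)-\ab\big(F(v)-F(z)\big)-\ab(v-z)^T\bar w+C_1(R+\|w\|^2).
\end{equation}
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app-B}. \end{IEEEproof}

For $z\in X^*$, put $U_z=B(z,\zeta)+c_0^{-1}(C_1+1)V$. Fix one $x^*\in X^*$ and write $U=U_{x^*}$. If Assumption \ref{as-noise} and \eqref{var} hold, then $\E[w(k)|\F_k]=0$ and $\E[\|w(k)\|^2|\F_k]\le\nu^2/N(k)$. In that case \eqref{Vrec} and \eqref{Brec} give
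\begin{equation}\label{Urec}
\E[U_z(k+1)|\F_k]\le U_z(k)-R(k)-\ab\big(F(v(k))-F^*\big)+C/N(k).
\end{equation}
This recursion gives all past errors the same weight, so it yields convergence only under \eqref{old}. In the next lemma, the squared error made $j$ steps before a given horizon has weight $1/j$.

\begin{lemma}\label{lem-Psi}
Under the hypotheses of Lemma \ref{lem-V}, there are continuous functions $\Psi_j\ge0$ $(j\ge0)$ and $P_j\in\R^d$ $(j\ge1)$ of the state such that $V\le C\Psi_0$ and, for all $j\ge1$,
\begin{gather}
\Psi_j\le CU/j,\qquad|P_j|^2\le C\Psi_j/j,\label{Psibd}\\
[\Psi_{j-1}^+]_r\le\Psi_j-c|P_j|^2-P_j^T\bar w+\frac Cj\|w\|^2 .\label{Psirec}
\end{gather}
The constants do not depend on $j$.
\end{lemma}
\begin{IEEEproof} See Appendix \ref{app-Psi}. \end{IEEEproof}

\subsection{Almost sure convergence}

The following is our main result.

\begin{theorem}\label{thm-main}
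Let Assumptions \ref{as-graph}--\ref{as-noise} hold, let \eqref{tail} hold for some $p>1$, and put $r_p=\max\{1,p-1\}$.

(i) Suppose that the step-sizes satisfy \eqref{step} with $r=r_p$, and that
\begin{equation}\label{new}
\sum_{k=0}^\infty N(k)^{1-p}<\infty .
\end{equation}
Then \eqref{goal} holds. More precisely, for every $r>r_p$,
\[
\sum_{k=0}^\infty\big(F(\bar x(k))-F^*+\|\tilde x(k)\|^2\big)^r<\infty\qquad\text{a.s.}
\]

(ii) Suppose that the error $\varepsilon_1$ of agent $1$ does not depend on $x$, is symmetric, and satisfies $\Pb(|\varepsilon_1|>t)\ge ct^{-p}$ for $t\ge1$. If \eqref{new} fails, then for all positive step-sizes
\[
\limsup_{k\to\infty}|x_1(k)-x_2(k)|=\infty\qquad\text{a.s.}
\]
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app-main}. \end{IEEEproof}

\begin{remark}
The case $p=2$ of part (i) gives \cite[Theorem 1]{LYCH} with explicit step-sizes. For $p>2$ the sampling condition is strictly weaker than \eqref{old}. For example, $N(k)\asymp\sqrt k\ln k$ suffices when third moments are bounded. By the Cauchy--Schwarz inequality, \eqref{old} forces $k^{-2}\sum_{t<k}N(t)\to\infty$. Under \eqref{new}, the first $k$ iterations need only $k^{p/(p-1)}$ samples per agent, up to logarithmic factors. For $p\le2$ the theorem covers infinite variance without clipping or normalization. \hfill$\Box$
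\end{remark}

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm-main}, let each agent choose any step-size with
\[
0<\alpha_i\le\frac{(1-\rho)^2}{20\,r_p^2L}.
\]
Then \eqref{new} implies \eqref{goal}. For $N(k)=\lceil(k+1)^\sigma\rceil$ with $\sigma\ge0$, \eqref{goal} holds for all noises satisfying \eqref{tail} if and only if $\sigma>1/(p-1)$.
\end{corollary}
\begin{IEEEproof}
Let $\gamma=1-\rho^{1/r_p}\le1$. By concavity, $\gamma\ge(1-\rho)/r_p$, so $\beta\le\gamma^2/20$. The left side of \eqref{step} is then at most $(2/\sqrt{10}+7/20)\gamma<\gamma$. Now apply both parts of Theorem \ref{thm-main}.
\end{IEEEproof}

Thus slower sampling comes with smaller step-sizes. On random graphs this cannot be avoided, even for strongly convex costs and Gaussian noise.

\begin{proposition}\label{prop}
Let $p\ge2$, $\rho\in(0,1)$ and $\gamma=1-\rho^{1/(p-1)}$. Let the agents use a common step-size $\alpha$ with
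\begin{equation}\label{large}
\alpha L>\frac{\gamma^2}{(1-\gamma)(2-\gamma)}.
\end{equation}
Take $n=2$, $d=1$, $f_i(x)=Lx^2/2$ and standard Gaussian errors. There are i.i.d.\ positive matrices satisfying Assumption \ref{as-graph} with this $\rho$, and sample sizes satisfying \eqref{new}, for which $\limsup_k|x_1(k)-x_2(k)|=\infty$ a.s.
\end{proposition}
\begin{IEEEproof} See Appendix \ref{app-prop}. \end{IEEEproof}

\begin{remark}
For a common step-size, \eqref{step} with $r=p-1$ holds whenever $\alpha L\le\gamma^2/(2(1+4\gamma)^2)$. Hence the threshold on the common step-size for the validity of Theorem \ref{thm-main}(i) is $(1+O(\gamma))\gamma^2/(2L)$ as $\gamma\to0$. For fixed $\rho$ and $p\to\infty$, it is asymptotic to $\ln^2(1/\rho)/(2Lp^2)$. The counterexample uses rare runs of matrices that amplify the noise. This is the mechanism of Kesten's theorem \cite{Kes73}, which was studied for decentralized SGD with random data in \cite{GHSYZ}. \hfill$\Box$
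\end{remark}

\subsection{Light-tailed noise over a fixed graph}

A fixed graph has no such runs, and the sample size can then grow far more slowly.

\begin{theorem}\label{thm-log}
Let Assumptions \ref{as-graph}--\ref{as-noise} and \eqref{subg} hold, with $A(k)\equiv A$ deterministic.

(i) If \eqref{step} holds with $r=1$ and $N(k)/\ln k\to\infty$, then \eqref{goal} holds.

(ii) Suppose that $\varepsilon_1$ is a standard Gaussian vector that does not depend on $x$. If $N(k)$ is nondecreasing and $N(k)/\ln k\not\to\infty$, then $\limsup_k|x_1(k)-x_2(k)|>0$ a.s., for all positive step-sizes.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app-log}. \end{IEEEproof}

\section{Rate Analysis and Convergence of the Iterates}\label{sec-rate}

We return to the bounded-variance model of \cite{LYCH}. Convergence of all iterates to one solution is announced in the abstract of that paper, while its Theorem 1 asserts the weaker property \eqref{goal}. Part (ii) below proves the stronger statement.

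\begin{theorem}\label{thm-var}
Let Assumptions \ref{as-graph}--\ref{as-noise} and \eqref{var} hold, and let \eqref{step} hold with $r=1$.

(i) There is a constant $C$, independent of the sample sizes, such that for all $k\ge1$
\[
\E\big[F(\bar x(k))-F^*+\|\tilde x(k)\|^2\big]\le C\Big(\frac1k+\sum_{t=0}^{k-1}\frac1{(k-t)N(t)}\Big).
\]

(ii) If \eqref{old} holds, there is a random point $x^\infty\in X^*$ such that $x_i(k)\to x^\infty$ a.s.\ for every $i$.
\end{theorem}
\begin{IEEEproof} See Appendix \ref{app-var}. \end{IEEEproof}

\begin{remark}
Splitting the sum at $t=k/2$ gives the rate $O(1/k)$ when $N(k)\ge k\ln^2k$ for large $k$. For $N(k)=\lceil(k+1)^\sigma\rceil$ with $0<\sigma\le1$, it gives $O(k^{-\sigma}\ln k)$. Slower sampling thus keeps almost sure convergence in the range of Theorem \ref{thm-main}, but with a weaker rate per iteration. \hfill$\Box$
\end{remark}

\begin{remark}\label{rem-walk}
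Light tails do not allow \eqref{old} to be relaxed in part (ii). Take $f_i\equiv0$, a common step-size $\alpha$ and standard Gaussian errors. Then $\bar x(k+1)=\bar x(k)-\alpha\bar w(k)$ has independent Gaussian increments, and it is a.s.\ unbounded when \eqref{old} fails. So \eqref{old} is the threshold for convergence of the iterates, while \eqref{goal} can hold with far fewer samples. \hfill$\Box$
\end{remark}

\section{Conclusions}

For gradient tracking with fixed step-sizes on convex problems over random networks, $\sum_kN(k)^{1-p}<\infty$ is the exact sampling condition for almost sure consensus and optimality under noise with tails of order $p$. On a fixed graph with sub-Gaussian noise, superlogarithmic growth is enough. Our noise bounds are uniform in $x$, as in \cite{LYCH}. It would be useful to allow noise that grows with the optimality gap, and weights that are only row or column stochastic.

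\appendices
\numberwithin{equation}{section}

\section{Proofs of Section \ref{sec-as}}

Throughout the appendices we subtract a constant from the costs so that $F^*=0$.

\subsection{Auxiliary results}

We use the following standard facts.
\begin{itemize}
\item \emph{Rosenthal's inequality} \cite{Ros70}, applied coordinatewise. For independent centered vectors $Z_\ell\in\R^d$ and $r\ge1$,
\[
\E\Big|\sum_\ell Z_\ell\Big|^{2r}\le C_{r,d}\Big[\Big(\sum_\ell\E|Z_\ell|^2\Big)^r+\sum_\ell\E|Z_\ell|^{2r}\Big].
\]
\item \emph{L\'evy's inequality} \cite[Proposition 2.3]{LT91}. For finitely many independent symmetric vectors, $\Pb(\max_\ell|Z_\ell|>t)\le2\Pb(|\sum_\ell Z_\ell|>t)$.
\item \emph{The conditional Borel--Cantelli lemma.} If $E_k\in\F_{k+1}$ and $\sum_k\Pb(E_k|\F_k)=\infty$ a.s., then a.s.\ infinitely many $E_k$ occur.
\end{itemize}
We also need an elementary inequality.

\begin{lemma}\label{lem-pow}
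For $r\ge1$ and $K_0>0$ there is $C$ with the following property. If $q,Y\ge0$, $X^2\le K_0qY$ and $q+X+Y\ge0$, then
\begin{equation}\label{pow}
(q+X+Y)^r\le q^r+rq^{r-1}X+C(q^{r-1}Y+Y^r).
\end{equation}
If in addition $X$ is random with mean zero and $q,Y$ are deterministic, then $[q+X+Y]_r\le q+CY$.
\end{lemma}
\begin{IEEEproof}
The case $r=1$ is trivial. Let $r>1$, and fix $\epsilon>0$ with $\sqrt{K_0\epsilon}+\epsilon\le1/2$. If $Y\ge\epsilon q$, then $q$ and $|X|$ are at most $CY$. So the left side of \eqref{pow} and $rq^{r-1}|X|$ are at most $CY^r$. If $Y<\epsilon q$, then $|X+Y|\le q/2$ and $(X+Y)^2\le CqY$. Taylor's formula bounds the left side by $q^r+rq^{r-1}(X+Y)+Cq^{r-2}(X+Y)^2$, which gives \eqref{pow}. For the last claim, take expectations and use $(q+t)^r\ge q^r+\max\{rq^{r-1}t,t^r\}$, with $t$ a large multiple of $Y$.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem-V}}\label{app-V}

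Put $\eta=\sqrt{2\beta}$ and $\Gamma=1+2\eta$. By \eqref{step}, $\eta+\frac72\eta^2<1$. Hence $\eta<1/2$, $\Gamma<2$, $\beta\le\eta/4$ and $1-\eta\ge1/\Gamma$. Let $a=\sqrt{2L}\|\tilde x\|$ and $b=\sqrt{\am}\|\tilde s\|$, so that $e^2=a^2+b^2$.

\emph{We first bound the disagreement.} In \eqref{one}, write $\alpha_is_i=\alpha_i\tilde s_i+\alpha_i\bar s$. Using $\|A-I\|_2\le2$ and $\frac1n\sum_i\alpha_i^2\le\am\ab$, we get
\begin{align*}
\sqrt{2L}\,\|\tilde x^+-A\tilde x\|&\le\eta b+\eta\chi g+C\|w\|,\\
\|x^+-x\|&\le2\|\tilde x\|+\am\|\tilde s\|+\sqrt{\am\ab}\,|\bar s|+\am\|w\|,\\
\sqrt{\am}\,\|\tilde s^+-A\tilde s\|&\le\sqrt{\am}\,\big(L\|x^+-x\|+2\|w\|\big)\le\eta a+\beta b+\beta g+C\|w\|.
\end{align*}
Let $e_A^2=2L\|A\tilde x\|^2+\am\|A\tilde s\|^2$. The triangle inequality gives
\[
e^+\le e_A+(\eta+\beta)e+(\eta\chi+\beta)g+C\|w\|.
\]
We have $e_A\le e$ because $\|A\|_2\le1$, and $\E_Ae_A^2\le\rho^2e^2$. Therefore $[e_A]_{2r}\le\rho^{1/r}e$, and
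\[
[e^+]_{2r}\le m_1e+m_2g+C\|w\|,\qquad m_1=\rho^{1/r}+\eta+\beta,\quad m_2=\eta\chi+\beta .
\]
Since $2\eta^2\chi\le4\beta$ and $\beta\Gamma\le2\beta$, condition \eqref{step} yields
\begin{equation}\label{gain}
m_1+m_2\Gamma\le\rho^{1/r}+(1+\chi)\eta+7\beta<1 .
\end{equation}
Convexity of the square, with the weights $m_1$, $m_2\Gamma$ and $1-m_1-m_2\Gamma$, now gives
\begin{equation}\label{erec}
[(e^+)^2]_r=[e^+]_{2r}^2\le m_1e^2+m_2g^2/\Gamma+C\|w\|^2 .
\end{equation}

\emph{Next we bound the cost.} Let $\Delta=\ab\bar s+\frac1n\sum_i\alpha_i\tilde s_i$. Then $\bar x^+=\bar x-\Delta-\frac1n\sum_i\alpha_iw_i$, which does not depend on $A$. Also
\begin{equation}\label{grad}
|\Delta-\ab\bar s|\le\sqrt{\ab}\,e,\qquad|\nabla F(\bar x)-\bar s|\le L\|\tilde x\|\le\sqrt{L/2}\,e .
\end{equation}
By smoothness and $2ge\le g^2+e^2$,
\begin{align*}
F(\bar x-\Delta)-F(\bar x)&\le-g^2+ge+\frac\eta2e(g+e)+\frac\beta2(g+e)^2\\
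&\le-\frac{1-\eta}2g^2+\frac{1+2\eta}2e^2\le\frac\Gamma2e^2-\frac{g^2}{2\Gamma}.
\end{align*}
Since $|\nabla F(\bar x-\Delta)|\le C\sqrt R$, a second use of smoothness gives
\begin{equation}\label{Frec}
F(\bar x^+)\le F(\bar x)+\frac\Gamma2e^2-\frac{g^2}{2\Gamma}+C\sqrt R\,\|w\|+C\|w\|^2 .
\end{equation}

By \eqref{gain}, we can choose $\kappa$ with $\Gamma/(2(1-m_1))<\kappa<1/(2m_2)$. Minkowski's inequality, \eqref{erec} and \eqref{Frec} give
\[
[V^+]_r\le V-\Big(\kappa(1-m_1)-\frac\Gamma2\Big)e^2-\frac{1-2\kappa m_2}{2\Gamma}g^2+C\sqrt R\,\|w\|+C\|w\|^2 .
\]
The coefficients of $e^2$ and $g^2$ are strictly negative. Young's inequality absorbs the term $C\sqrt R\|w\|$ and proves \eqref{Vrec}. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem-B}}\label{app-B}

By \eqref{poisson}, $\frac1n\sum_i|\pi_i|\le|\pi|/\sqrt n\le\am/(1-\rho)$. By \eqref{step}, $7\beta<1-\rho$. So the gradient of $\frac1n\sum_i\pi_if_i$ is $\frac17$-Lipschitz, which proves the claims about $\phi$. Consequently $\nabla\phi^*=(\nabla\phi)^{-1}$ is $2$-Lipschitz, and
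\[
B(z,\zeta)=\phi(z)-\phi(v)-\nabla\phi(v)^T(z-v).
\]
This gives the two-sided bound in \eqref{Bbd}, for any $\zeta\in\R^d$ and $v=\nabla\phi^*(\zeta)$. Since $\mathbf 1^T\pi=0$,
\[
\zeta-\nabla\phi(\bar x)=\frac1n\sum_i\pi_i\big(\nabla f_i(x_i)-\nabla f_i(\bar x)\big)-\langle\pi,\tilde s\rangle .
\]
Thus $|v-\bar x|\le2|\zeta-\nabla\phi(\bar x)|\le Ce$.

Let $y=s+w$. From \eqref{one}, $\nabla f(x^+)-s^+=\nabla f(x)-s+(I-A)y$. From \eqref{poisson}, $\langle\pi,(I-\bar A)y\rangle=\frac1n\sum_i(\alpha_i-\ab)y_i$. Together with $\bar x^+=\bar x-\frac1n\sum_i\alpha_iy_i$, these identities give
\begin{equation}\label{mirror}
\zeta^+=\zeta^\circ+M,\qquad\zeta^\circ=\zeta-\ab(\bar s+\bar w),\qquad M=\langle\pi,(\bar A-A)\tilde y\rangle .
\end{equation}
Here $\E_AM=0$, and $|M|^2\le Y\triangleq C(R+\|w\|^2)$ for every realization of $A$.

Let $X=(\nabla\phi^*(\zeta^\circ)-z)^TM$. Smoothness of $\phi^*$ gives $0\le B(z,\zeta^+)\le B(z,\zeta^\circ)+X+Y$. Also $\E_AX=0$ and $X^2\le4B(z,\zeta^\circ)Y$. By Lemma \ref{lem-pow},
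\[
[B(z,\zeta^+)]_r\le B(z,\zeta^\circ)+C(R+\|w\|^2).
\]
Using the smoothness of $\phi^*$ again,
\[
B(z,\zeta^\circ)\le B(z,\zeta)-\ab(v-z)^T(\bar s+\bar w)+\ab^2|\bar s+\bar w|^2 .
\]
Finally, convexity and smoothness of $f_i$ imply
\[
\nabla f_i(x_i)^T(v-z)\ge f_i(v)-f_i(z)-\frac L2|v-x_i|^2 .
\]
Averaging over $i$ gives $\bar s^T(v-z)\ge F(v)-F(z)-Ce^2$. Combining these bounds proves \eqref{Brec}, with a constant independent of $z$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem-Psi}}\label{app-Psi}

For $\lambda>0$, define
\[
\Phi_\lambda=\min_{z\in\R^d}\{F(z)+B(z,\zeta)/\lambda\}.
\]
By strong convexity, the minimizer is unique and continuous in $\zeta$. The choices $z=v$ and $z=x^*$ give
\begin{equation}\label{Phiup}
0\le\Phi_\lambda\le\min\{F(v),\,B(x^*,\zeta)/\lambda\}.
\end{equation}
In the other direction, convexity and \eqref{Bbd} give $\Phi_\lambda\ge F(v)-\lambda|\nabla F(v)|^2$. By \eqref{Bbd} and \eqref{grad}, $|\nabla F(v)|^2\le CR$ and
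\begin{equation}\label{Fv}
F(\bar x)\le F(v)+|\nabla F(\bar x)|\,|\bar x-v|\le F(v)+CR .
\end{equation}
Hence there is $C_2$ such that
\begin{equation}\label{Philow}
V\le\Phi_\lambda+C_2(1+\lambda)R\qquad\text{for all }\lambda>0 .
\end{equation}

Choose $\theta\in(0,\ab/2]$ and an integer $\tau\ge1$ with $C_2(\theta+1/\tau)\le c_0/2$. Then set $K=2C_1/(\theta c_0)$ and
\[
W_\ell=\Phi_{\theta\ell}+\frac K\ell V,\qquad\ell\ge\tau .
\]
Fix $\ell\ge\tau$. Put $\lambda=\theta(\ell+1)$ and $\lambda'=\theta\ell\ge\lambda/2$. Let $z$ attain $\Phi_\lambda$, and write $B=B(z,\zeta)$ and $Q_\ell=\ab(v-z)/\lambda'$. By \eqref{Bbd},
\begin{equation}\label{Qbd}
|Q_\ell|^2\le\frac{8\ab^2B}{\lambda\lambda'}\le\frac{8\ab^2}{\theta\ell}\Phi_\lambda .
\end{equation}
By \eqref{Phiup}, $F(v)-F(z)\ge B/\lambda$. Since $0\le\Phi_{\lambda'}^+\le F(z)+B(z,\zeta^+)/\lambda'$, inequality \eqref{Brec} gives
\[
[\Phi_{\lambda'}^+]_r\le F(z)+\frac B{\lambda'}\Big(1-\frac\ab\lambda\Big)-Q_\ell^T\bar w+\frac{C_1}{\theta\ell}(R+\|w\|^2).
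\]
The first two terms on the right add up to $\Phi_\lambda-(\ab-\theta)B/(\lambda\lambda')$. Using $\theta\le\ab/2$ and \eqref{Qbd},
\begin{equation}\label{Phirec}
[\Phi_{\lambda'}^+]_r\le\Phi_\lambda-\frac{|Q_\ell|^2}{16\ab}-Q_\ell^T\bar w+\frac{C_1}{\theta\ell}(R+\|w\|^2).
\end{equation}
Next, \eqref{Philow} and the choice of $\theta$ and $\tau$ give
\[
\frac K\ell V=\frac K{\ell+1}V+\frac K{\ell(\ell+1)}V\le\frac K{\ell+1}V+\frac K{\ell^2}\Phi_\lambda+\frac{Kc_0}{2\ell}R .
\]
Add $K/\ell$ times \eqref{Vrec} to \eqref{Phirec} and insert the last bound. The total coefficient of $R$ is $(C_1/\theta-Kc_0/2)/\ell=0$. By Minkowski's inequality,
\begin{equation}\label{Wrec}
[W_\ell^+]_r\le\Big(1+\frac K{\ell^2}\Big)W_{\ell+1}-\frac{|Q_\ell|^2}{16\ab}-Q_\ell^T\bar w+\frac C\ell\|w\|^2 .
\end{equation}

Let $\omega_j=\prod_{\ell=\tau}^{\tau+j-1}(1+K/\ell^2)$, so that $1\le\omega_j\le\exp(2K)$. Define
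\[
\Psi_j=\omega_jW_{\tau+j},\qquad P_j=\omega_{j-1}Q_{\tau+j-1}.
\]
Multiplying \eqref{Wrec} by $\omega_{j-1}$, with $\ell=\tau+j-1\ge j$, gives \eqref{Psirec}. The bounds \eqref{Psibd} follow from \eqref{Phiup} and \eqref{Qbd}. Finally, $V\le(\tau/K)\Psi_0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-main}}\label{app-main}

\emph{Part (i).} Since \eqref{step} is strict, it holds for all $r>r_p$ close enough to $r_p$. It suffices to prove $\sum_kV(k)^r<\infty$ a.s.\ for such $r$, because summability then extends to all larger exponents. Fix such an $r$ and some $r'\in(r_p,r)$. Note that $r'>1$ and $2r>p$. Put $b_t=N(t)^{1-p}\le1$. In this proof the constants may also depend on $\sum_tb_t$.

\emph{Step 1: truncation.} For each sampled error $\varepsilon$ at time $t$, let $\varepsilon'=\varepsilon\mathbf 1\{|\varepsilon|\le N(t)\}$. Let $w'(t)$ be formed from the truncated errors in the same way as $w(t)$. Let $E_t$ be the event that no error at time $t$ is changed. Then $\Pb(E_t^c)\le n\nu^pb_t$, so a.s.\ $E_t$ occurs for all large $t$.

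Write $\E_t=\E[\,\cdot\,|\F_t]$ and $N=N(t)$. Integrating \eqref{tail} and using $\E_t\varepsilon=0$, we get
\[
|\E_t\varepsilon'|\le CN^{1-p},\qquad\E_t|\varepsilon'|^{2r}\le CN^{2r-p},\qquad\E_t|\varepsilon'|^2\le CN^{\max\{2-p,0\}}(1+\ln N).
\]
The last bound shows that $N^{-1}\E_t|\varepsilon'|^2\le Cb_t^{1/r_p}(1+\ln N)\le Cb_t^{1/r'}$. The errors at time $t$ are independent given $\F_t$. After centering them, Rosenthal's inequality gives
\begin{equation}\label{mom}
|\E_t\bar w'(t)|\le Cb_t,\qquad\E_t\|w'(t)\|^2\le Cb_t^{1/r'},\qquad\E_t\|w'(t)\|^{2r}\le C\big(b_t^{r/r'}+b_t+b_t^{2r}\big)\le Cb_t .
\end{equation}

\emph{Step 2: one horizon.} Fix positive integers $k_0$ and $H$. For $t\ge k_0$, let $I_t$ be the indicator of
\[
\{U(k_0)\le H\}\cap E_{k_0}\cap\dots\cap E_{t-1}\in\F_t .
\]
Fix $T>k_0$, and put $u_t=\E[I_t\Psi_{T-t}(t)^r]$ for $k_0\le t\le T$. For $t<T$ and $j=T-t$, let
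\[
q=\Psi_j(t),\qquad X=-P_j(t)^T\bar w'(t),\qquad Y=C\|w'(t)\|^2/j,
\]
with $C$ as in \eqref{Psirec}. That inequality holds for every vector $w$, so $q+X+Y\ge0$. By \eqref{Psibd}, $X^2\le K_0qY$ for a constant $K_0$.

On $E_t$ we have $w(t)=w'(t)$. Moreover, $A(t)$ is independent of $\F_t$ and the samples at time $t$, which together determine $I_{t+1}$. Integrating first over $A(t)$, and using \eqref{Psirec} and $I_{t+1}\le I_t$, we obtain
\[
u_{t+1}\le\E[I_t(q+X+Y)^r].
\]
We apply \eqref{pow} to the right side. By \eqref{Psibd}, \eqref{mom} and Young's inequality,
\[
q^{r-1}|\E_tX|\le Cb_tq^{r-1/2}j^{-1/2}\le Cb_t(q^r+j^{-r}).
\]
Also $\E_tY\le Cb_t^{1/r'}/j$, $\E_tY^r\le Cb_t/j^r$ and $\E[I_tq^{r-1}]\le u_t^{1-1/r}$. Therefore
\begin{equation}\label{urec}
u_{t+1}\le(1+Cb_t)u_t+\frac{Cb_t^{1/r'}}{T-t}u_t^{1-1/r}+\frac{Cb_t}{(T-t)^r}.
\end{equation}
By \eqref{Psibd}, $u_{k_0}\le CH^r(T-k_0)^{-r}$, so all $u_t$ are finite. Let $u_*=\max_{k_0\le t\le T}u_t$, and
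\[
S_T=\sum_{t<T}\frac{b_t^{1/r'}}{T-t},\qquad S_T'=\sum_{t<T}\frac{b_t}{(T-t)^r}.
\]
Since $\prod_t(1+Cb_t)<\infty$, iterating \eqref{urec} gives $u_*\le C(u_{k_0}+S_Tu_*^{1-1/r}+S_T')$. Young's inequality absorbs the middle term. As $V\le C\Psi_0$, we conclude that
\begin{equation}\label{horizon}
\E[I_TV(T)^r]\le C\big(H^r(T-k_0)^{-r}+S_T^r+S_T'\big),
\end{equation}
with $C$ independent of $T$.

\emph{Step 3: summation over horizons.} The first and third terms in \eqref{horizon} are summable in $T$, because $r>1$ and $\sum_tb_t<\infty$. For the second, define $r''$ by $1+1/r=1/r'+1/r''$. Since $1<r'<r$, we have $1<r''<\infty$. Young's convolution inequality gives
\[
\Big(\sum_TS_T^r\Big)^{1/r}\le\Big(\sum_tb_t\Big)^{1/r'}\Big(\sum_{j\ge1}j^{-r''}\Big)^{1/r''}<\infty .
\]
Thus $\sum_{T>k_0}I_TV(T)^r<\infty$ a.s., for each of the countably many pairs $(k_0,H)$. By Step 1, almost every sample path has a pair for which $I_T=1$ for all $T\ge k_0$. Hence $\sum_kV(k)^r<\infty$ a.s., which proves (i).

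\emph{Part (ii).} By \eqref{one}, $x_1(k+1)-x_2(k+1)=Z_k-\alpha_1w_1(k)$, where $w_1(k)$ is symmetric and independent of $(\F_k,Z_k)$. For any vectors $z$ and $u$ we have $\max\{|z-u|,|z+u|\}\ge|u|$. Hence, for every $H>0$,
\begin{equation}\label{sym}
\Pb\big(|x_1(k+1)-x_2(k+1)|>\alpha_1H\,\big|\,\F_k\big)\ge\tfrac12\Pb(|w_1(k)|>H).
\end{equation}
For $H\ge1$, L\'evy's inequality and the bound $1-(1-t)^N\ge\frac12\min\{1,Nt\}$ on $[0,1]$ give
\[
\Pb(|w_1(k)|>H)\ge\tfrac14\min\big\{1,N(k)\Pb(|\varepsilon_1|>HN(k))\big\}\ge\tfrac14\min\{1,cH^{-p}N(k)^{1-p}\}.
\]
If \eqref{new} fails, these probabilities have an infinite sum. The conditional Borel--Cantelli lemma, applied for every integer $H$, proves (ii). \hfill$\Box$

\subsection{Proof of Proposition \ref{prop}}\label{app-prop}

For $\vartheta\in(\rho,1)$, let $A(k)$ equal $A_\vartheta=J-\vartheta(I-J)$ with probability $\rho^2/\vartheta^2$, and $J$ otherwise. Both matrices are positive and doubly stochastic, and $\E[A(k)^TA(k)]-J=\rho^2(I-J)$. Let $Z=(x_1-x_2,\,s_1-s_2)^T$. When $A(k)=A_\vartheta$, \eqref{one} gives
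\[
Z(k+1)=-Q_\vartheta Z(k)-\big(w_1(k)-w_2(k)\big)u,\qquad
Q_\vartheta=\begin{pmatrix}\vartheta&\alpha\\(1+\vartheta)L&\vartheta+\beta\end{pmatrix},\quad
u=\begin{pmatrix}\alpha\\1+\vartheta+\beta\end{pmatrix}.
\]
Let $\Lambda_\vartheta$ be the Perron root of $Q_\vartheta$. At $\vartheta=1$ it is the solution $\Lambda>1$ of $(\Lambda-1)^2/(\Lambda+1)=\beta$. The left side is increasing for $\Lambda>1$, and at $\Lambda=1/(1-\gamma)$ it equals the right side of \eqref{large}. Hence $\Lambda_1>\rho^{-1/(p-1)}$. By continuity we can fix $\vartheta<1$, $\sigma>1/(p-1)$ and $a>0$ such that
\begin{equation}\label{choice}
2a\ln\Lambda_\vartheta>\sigma,\qquad2a\ln(1/\rho)<1 .
\end{equation}
Take $N(k)=\lceil(k+1)^\sigma\rceil$, which satisfies \eqref{new}, and let $m_k=\lceil a\ln k\rceil$ for $k\ge2$.

The event $A(k)=\dots=A(k+m_k-1)=A_\vartheta$ is independent of $\F_k$ and of the samples. Its probability is at least $\rho^{2m_k}\ge\rho^2k^{-2a\ln(1/\rho)}$. Given this event and $\F_k$, the variable $x_1(k+m_k)-x_2(k+m_k)$ is Gaussian. Since $Q_\vartheta$ and $u$ are positive, the first entry of $Q_\vartheta^{m-1}u$ is at least $c\Lambda_\vartheta^m$. The noise at time $k$ alone therefore makes the standard deviation at least $c\Lambda_\vartheta^{m_k}/\sqrt{N(k)}$, which tends to infinity by \eqref{choice}. So for each $H$ and all $k$ beyond a deterministic time,
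\[
\Pb\big(|x_1(k+m_k)-x_2(k+m_k)|>H\,\big|\,\F_k\big)\ge\tfrac12\rho^2k^{-2a\ln(1/\rho)} .
\]
Let $k_1=2$ and $k_{\ell+1}=k_\ell+m_{k_\ell}$. Then $k_\ell=O(\ell\ln\ell)$, so by \eqref{choice} these lower bounds have an infinite sum along $\{k_\ell\}$. The conditional Borel--Cantelli lemma for the filtration $\{\F_{k_\ell}\}$, applied for every integer $H$, completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm-log}}\label{app-log}

\emph{Part (i).} By \eqref{subg}, conditional independence and the standard properties of sums of sub-Gaussian variables \cite[Sections 2.5--2.6]{Ver18}, there is $C_3$ such that, for all $u\in\R^d$,
\[
\E_t\exp\big(u^T\bar w(t)\big)\le\exp\big(C_3|u|^2/N(t)\big),\qquad\E_t\exp\big(N(t)\|w(t)\|^2/C_3\big)\le2 .
\]
Jensen's inequality then gives $\E_t\exp(a\|w(t)\|^2)\le\exp(C_3a/N(t))$ for $0\le a\le N(t)/C_3$.

Since $A$ is deterministic, \eqref{Psirec} holds pathwise. Let $0<\mu\le c_1N(t)$, where $c_1$ is a small enough constant. The Cauchy--Schwarz inequality gives, for all $j\ge1$,
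\begin{align}
\E_t\exp\big(\mu\Psi_{j-1}(t+1)\big)&\le\exp\Big(\mu\Psi_j(t)-c\mu|P_j(t)|^2+\frac{2C_3\mu^2|P_j(t)|^2}{N(t)}+\frac{CC_3\mu}{jN(t)}\Big)\notag\\
&\le\exp\big(\mu\Psi_j(t)+1/j\big).\label{exprec}
\end{align}
For $T\ge3$, put $t_T=\lceil T^{1/4}\rceil$ and $\mu_T=c_1\min_{t\ge t_T}N(t)$. Iterating \eqref{exprec} from $t_T$ to $T$ yields
\[
\E\exp\big(\mu_T[\Psi_0(T)-\Psi_{T-t_T}(t_T)]\big)\le\exp(1+\ln T)\le3T .
\]
By Markov's inequality, the Borel--Cantelli lemma and \eqref{Psibd}, a.s.\ for all large $T$,
\begin{equation}\label{logfinal}
\Psi_0(T)\le\frac{CU(t_T)}{T-t_T}+\frac{3\ln T}{\mu_T}.
\end{equation}
The second term tends to zero because $N(t)/\ln t\to\infty$ and $\ln t_T\ge\frac14\ln T$. For the first, note that \eqref{subg} implies \eqref{var}, so \eqref{Urec} gives $\E U(t)\le C(1+t)$. Hence a.s.\ $U(t)\le t^3$ for all large $t$, and the first term in \eqref{logfinal} is $O(T^{-1/4})$. Thus $V(T)\le C\Psi_0(T)\to0$ a.s.

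\emph{Part (ii).} There are $C_4$ and infinitely many $T$ with $N(T)\le C_4\ln T$. Let $H=1/(2\sqrt{C_4})$, and let $Z$ be a scalar standard Gaussian variable. For large such $T$ and all $k\le T$, monotonicity of $N$ gives
\[
\Pb(|w_1(k)|>H)\ge\Pb\big(|Z|>\tfrac12\sqrt{\ln T}\big)\ge T^{-1/2}.
\]
So $\sum_k\Pb(|w_1(k)|>H)=\infty$. The claim follows from \eqref{sym} and the conditional Borel--Cantelli lemma. \hfill$\Box$

\section{Proof of Theorem \ref{thm-var}}\label{app-var}

\emph{Part (i).} Take expectations in \eqref{Psirec} with $r=1$ and $j=k-t$. The linear term has conditional mean zero, so
\[
\E\Psi_{k-t-1}(t+1)\le\E\Psi_{k-t}(t)+\frac{C}{(k-t)N(t)},\qquad0\le t<k .
\]
Sum over $t$, and use $\Psi_k(0)\le CU(0)/k$ and $V\le C\Psi_0$. The number $U(0)$ does not depend on the sample sizes, because $s(0)=\nabla f(x(0))$.

\emph{Part (ii).} We use the following form of the Robbins--Siegmund theorem \cite{RS71}. If nonnegative adapted sequences satisfy $\E[Z_{k+1}|\F_k]\le Z_k-Y_k+a_k$ with $\sum_ka_k<\infty$, then a.s.\ $Z_k$ has a finite limit and $\sum_kY_k<\infty$.

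Let $X_0$ be a countable dense subset of $X^*$. By \eqref{Urec}, almost surely $R(k)\to0$, $F(v(k))\to0$, and $U_z(k)$ converges for every $z\in X_0$. Fix such a sample path. By \eqref{Fv}, $V(k)\to0$, so $B(z,\zeta(k))$ converges for every $z\in X_0$. By \eqref{Bbd}, $\{v(k)\}$ is bounded. It therefore has a cluster point $x^\infty$, which lies in $X^*$. For $z\in X_0$, \eqref{Bbd} gives
\[
\tfrac14\limsup_{k\to\infty}|v(k)-z|^2\le\lim_{k\to\infty}B(z,\zeta(k))\le|x^\infty-z|^2 .
\]
Letting $z\to x^\infty$ within $X_0$ shows that $v(k)\to x^\infty$. Since $|x_i(k)-v(k)|\le Ce(k)\to0$, every $x_i(k)$ has the same limit. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{NO09} A. Nedi\'c and A. Ozdaglar, ``Distributed subgradient methods for multi-agent optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~54, no.~1, pp.~48--61, 2009.
\bibitem{RNV10} S. S. Ram, A. Nedi\'c, and V. V. Veeravalli, ``Distributed stochastic subgradient projection algorithms for convex optimization,'' \emph{J. Optim. Theory Appl.}, vol.~147, pp.~516--545, 2010.
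\bibitem{XZSX15} J. Xu, S. Zhu, Y. C. Soh, and L. Xie, ``Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2015.
\bibitem{NOS17} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol.~27, no.~4, pp.~2597--2633, 2017.
\bibitem{QL18} G. Qu and N. Li, ``Harnessing smoothness to accelerate distributed optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~5, no.~3, pp.~1245--1260, 2018.
\bibitem{NOSU17} A. Nedi\'c, A. Olshevsky, W. Shi, and C. A. Uribe, ``Geometrically convergent distributed optimization with uncoordinated step-sizes,'' arXiv:1609.05877, 2016.
\bibitem{PN21} S. Pu and A. Nedi\'c, ``Distributed stochastic gradient tracking methods,'' \emph{Math. Program.}, vol.~187, pp.~409--457, 2021.
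\bibitem{LYCH} J. Lei, P. Yi, J. Chen, and Y. Hong, ``Distributed variable sample-size stochastic optimization with fixed step-sizes,'' arXiv:2108.05078, 2021.
\bibitem{BBW26} A. S. Berahas, R. Bollapragada, and W. Wang, ``Adaptive sampling gradient tracking algorithms for decentralized stochastic optimization,'' arXiv:2612.12396, 2026.
\bibitem{Alg26} S. A. Alghunaim, ``Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis,'' arXiv:2608.16271, 2026.
\bibitem{ACS26} A. Armacki, H. Cai, and A. H. Sayed, ``High-probability convergence in decentralized stochastic optimization with gradient tracking,'' arXiv:2605.00281, 2026.
\bibitem{YJK25} S. Yu, D. Jakoveti\'c, and S. Kar, ``Decentralized nonconvex optimization under heavy-tailed noise: Normalization and optimal convergence,'' arXiv:2505.03736, 2025.
\bibitem{DS91} P. Dupuis and R. Simha, ``On sampling controlled stochastic approximation,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~8, pp.~915--924, 1991.
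\bibitem{PGGH18} R. Pasupathy, P. Glynn, S. Ghosh, and F. S. Hashemi, ``On sampling rates in simulation-based recursions,'' \emph{SIAM J. Optim.}, vol.~28, no.~1, pp.~45--73, 2018.
\bibitem{GKS26} B. G{\l}owacki, R. Kulik, and P. Soulier, ``Convergence of stochastic gradient descent with mini-batching and infinite variance,'' arXiv:2605.07184, 2026.
\bibitem{LZ24} Z. Liu and Z. Zhou, ``Revisiting the last-iterate convergence of stochastic gradient methods,'' arXiv:2312.08531, 2023.
\bibitem{OPW26} W. Ou, A. Paudice, and X. Wang, ``Nearly tight almost sure convergence rates for the last iterate of SGD,'' arXiv:2611.24151, 2026.
\bibitem{CR26} L. Condat and P. Richt\'arik, ``Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent,'' arXiv:2611.32428, 2026.
\bibitem{BMP90} A. Benveniste, M. M\'etivier, and P. Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
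\bibitem{Kes73} H. Kesten, ``Random difference equations and renewal theory for products of random matrices,'' \emph{Acta Math.}, vol.~131, pp.~207--248, 1973.
\bibitem{GHSYZ} M. G\"urb\"uzbalaban, Y. Hu, U. \c{S}im\c{s}ekli, K. Yuan, and L. Zhu, ``Heavy-tail phenomenon in decentralized SGD,'' arXiv:2205.06689, 2022.
\bibitem{Ros70} H. P. Rosenthal, ``On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables,'' \emph{Israel J. Math.}, vol.~8, pp.~273--303, 1970.
\bibitem{LT91} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Ver18} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{RS71} H. Robbins and D. Siegmund, ``A convergence theorem for non negative almost supermartingales and some applications,'' in \emph{Optimizing Methods in Statistics}. Academic Press, 1971, pp.~233--257.
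\end{thebibliography}

\end{document}
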